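# A Short Look Suffices: Local Policies and Efficient Neural Quantum States in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural quantum states (NQS) are among the most accurate numerical methods for two-dimensional spin systems. Recent work treats their training as policy optimization, but this can only succeed if a good policy of manageable size exists. We prove that one does for two-dimensional transverse-field Hamiltonians with arbitrary finite-range interactions, frustrated or disordered, whenever the gapped ground state is stable under small local deformations. This condition holds throughout the interior of the paramagnetic phase. We show that the optimal spin-flip policy is determined by the spins within distance $R$, up to mean-square error $Ce^{-R^c}$, uniformly in the number of spins $N$. Consequently, a ReLU network of size $\exp(\operatorname{polylog}(N/\varepsilon))$ computes the whole wavefunction to error $\varepsilon$. The output of a stably gapped two-dimensional quantum annealer can also be sampled classically in quasi-polynomial time. We make no mixing or conditional-independence assumption on the Born distribution. The proof discounts the energy in space, which forces the policy to be local, and then removes the discount by analytic continuation.

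## 1 Introduction

An NQS describes the $2^N$ amplitudes of a wavefunction by a network that returns any one of them on request (Carleo and Troyer, 2017). In one dimension, matrix product states explain why gapped ground states have such a description. In two dimensions the explanation is missing. Gapped ground states have tensor-network approximations of polynomial bond dimension (OpenAI, 2026), but extracting an amplitude from such a network is hard in general (Schuch et al., 2007).

Duque et al. (2026) identify energy minimization for stoquastic Hamiltonians with a policy-gradient problem. They use this to train a model with over a billion parameters, and they ask whether scale alone can remove the barriers to many-body simulation. Their bounds concern a single update and leave open how large the model must be. If the required size were exponential in the width of the lattice, no optimizer would make scaling work.

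The required size depends on how much of the configuration a policy must read. A spectral gap makes ordinary correlations decay. A policy, however, conditions on the values of many spins, and conditioning can create long-range correlations in a state that had none. Existing representation theorems assume that this does not happen (Yang et al., 2024). Proofs that it does not happen use weak coupling, one dimension, or ferromagnetic interactions (Section 5).

**Contributions.** We derive the missing locality from a spectral hypothesis.

- We prove that the optimal policy of every locally stable, gapped, two-dimensional transverse-field Hamiltonian is local up to a stretched-exponential error (Theorem 4.1).
- We turn this policy into a network of quasi-polynomial size that approximates the ground state in norm, and into a sampler (Theorem 4.2).
- We give a classical quasi-polynomial algorithm for sampling the output of stably gapped quantum annealing in two dimensions (Corollary 4.3).

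## 2 Background

### 2.1 Transverse-Field Hamiltonians

Let $\Lambda\subset\mathbb Z^2$ be any set of $N$ sites. Distances are measured in the maximum norm, and $B(k,R)\subset\Lambda$ is the ball of radius $R$ around $k$. We consider

$$H=\sum_{k\in\Lambda}h_k,\qquad h_k=V_k-\Gamma_kX_k .$$

Here $X_k$ flips spin $k$ and $0<\gamma\le\Gamma_k\le1$. The interaction $V_k$ is any real diagonal operator supported in $B(k,r_0)$ with $\|V_k\|\le1$. This covers Ising models with couplings of either sign and finite-range Rydberg arrays.

The normalized ground state $\psi$ is positive. We write $E$ for its energy, $\langle O\rangle=\langle\psi|O|\psi\rangle$, and $\mathcal P=\psi^2$ for the Born distribution, with expectation $\mathbb E$. Throughout, $H$ has spectral gap at least $\Delta>0$.

### 2.2 The Optimal Policy

Let $s^j$ be the configuration $s\in\{\pm1\}^\Lambda$ with spin $j$ flipped, and put

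$$r_j(s)=\frac{\psi(s^j)}{\psi(s)},\qquad \mathcal Lf(s)=\sum_j\Gamma_jr_j(s)\,\big(f(s^j)-f(s)\big).$$

Ground-state search is an entropy-regularized control problem. Its value function is $\log\psi$, and its optimal policy flips spin $j$ at rate $\Gamma_jr_j$ (Gispen and Lamacraft, 2022). We only need the identity $-\mathcal L=\psi^{-1}(H-E)\psi$. It shows that this dynamics is reversible for $\mathcal P$ and has gap at least $\Delta$.

### 2.3 Stability

A Hamiltonian in the interior of a gapped phase has no level crossing under small local perturbations. We use a version of this property that also lets the unit of energy vary slowly in space.

Fix $q\ge10$. A *$\rho$-deformation* of $H$ is an operator $G=\sum_kw_k(h_k+W_k)$ such that:

1. $1\le w_k\le\exp(\rho^{1/q})$ and $|\log(w_j/w_k)|\le\rho^{-q}|j-k|$;
2. $W_k$ is Hermitian, is supported in $B(k,\rho)$, and has norm at most $\rho^{-q}$;
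3. $w_k=1$ and $W_k=0$ at all but at most $\exp(\rho^{1/q})$ sites.

**Definition 2.1.** $H$ is *locally stable*, with constants $(q,\rho_0)$, if every $\rho$-deformation with $\rho\ge\rho_0$ satisfies

$$\|(G-\langle G\rangle)\psi\|\le1/\rho\quad\Longrightarrow\quad G\ge\langle G\rangle-1 .$$

In words, if $\psi$ remains nearly an eigenvector, then no state drops far below it. Larger $q$ gives a weaker assumption, and our results hold for every $q$.

**Proposition 2.2 (Sufficient conditions).** *Each of the following implies local stability, with constants independent of $\Lambda$.*

*(a) For large $\rho$, all $\rho$-deformations have a unique ground state and a gap bounded below by a constant.*

*(b) We have $\psi=\mathcal U|+\rangle^{\otimes N}$ for a quasi-local unitary $\mathcal U$, and $H-E\ge\kappa\,\mathcal U\big(\sum_k\nu_k\big)\mathcal U^\dagger$ for a constant $\kappa>0$, where $\nu_k=(1-X_k)/2$.*

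*Here quasi-local means that, for fixed $C,\beta>0$ and any $O$ supported in $S$, the operator $\mathcal U^\dagger O\,\mathcal U$ is within $C|S|\|O\|e^{-\ell^\beta}$ of an operator supported within distance $\ell$ of $S$.* The proof is in Appendix B.8.

Condition (b) holds in the interior of the paramagnetic phase, in the usual sense of these words. A gapped path of local Hamiltonians from $-\sum_kX_k$ to $H$ supplies $\mathcal U$ (Bachmann et al., 2012). Suppose the ground state stays unique under the small quasi-local perturbations $-t\,\mathcal U(\sum_k\nu_k)\mathcal U^\dagger$ with $0\le t\le\kappa$. Since $\psi$ remains an eigenvector, it remains the ground state by continuity. This is the inequality in (b).

From now on, $C$ and $c$ denote positive constants that depend only on $r_0,\gamma,\Delta,q,\rho_0$ and may change from line to line.

## 3 Local Policies

Let $\mathcal P_A$ be the marginal of $\mathcal P$ on $A\subset\Lambda$. The *policy with context radius $R$* uses the ratios

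$$r_j^R(s)=\sqrt{\mathcal P_A(s_A^j)/\mathcal P_A(s_A)},\qquad A=B(j,R).$$

All ratios $r_j$ and $r_j^R$ lie in $[1/M,M]$ for a constant $M$ (Lemma B.1).

> **Algorithm 1: Sampling with a local policy**
>
> **Input:** radius $R$, initial configuration $s$, number of steps $t$.
>
> Repeat $t$ times: choose a uniformly random site $j$ and flip it with probability $\Gamma_jr_j^R(s)/(4M)$.
>
> **Output:** $s$.

In networked reinforcement learning, a discount in time makes value functions local (Qu et al., 2020). We use a discount in space. We replace $H$ by $H_w=\sum_kw_kh_k$, where $w$ falls from $e^p$ near a chosen site to $1$ at distance $2R$.

For $H_w$, locality follows from the variational principle. Forgetting all spins beyond distance $3R$ costs energy $O(R)$ along the boundary. At the chosen site, it gains $e^p$ times the policy's dependence on the forgotten spins. That dependence must therefore be $O(Re^{-p})$. The difficulty is to carry this conclusion back to $H$.

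## 4 Theoretical Analysis

**Theorem 4.1 (Locality of the optimal policy).** *If $H$ is gapped and locally stable, then for every site $j$ and every $R\ge1$,*

$$\mathbb E\big[(r_j-r_j^R)^2\big]\le C\exp(-R^c).$$

The proof occupies Appendices B.1–B.5.

The conditional probability of spin $j$ given all the others is $1/(1+r_j^2)$. The theorem is therefore also an approximate local Markov property of the Born distribution.

To remove the discount, we consider the weights $w^z$ for complex $z$. We build an analytic family of vectors that equals $\psi$ at $z=0$ and has a local policy for $z\in[1/2,1]$. Nonlocality is measured by a quadratic expression in the vector, so its smallness propagates to $z=0$ provided the family stays bounded.

Boundedness is where two dimensions enter. The discount perturbs about $R^2$ sites by $p/R$ each, so its total variance is of order $p^2$, independently of $R$. That is still too large. But forgetting spins preserves diagonal observables, so we may cancel most of the perturbation with a diagonal potential at no cost. A weak locality estimate supplies a first such potential. The resulting bound supplies a much better one, and a second pass gives the theorem.

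**Theorem 4.2 (Efficient neural representation).** *Let $H$ be gapped and locally stable, let $0<\varepsilon<1/2$, and put $n=\lceil N/\varepsilon\rceil$.*

*(i) There is a ReLU network $\mathsf N:\{\pm1\}^\Lambda\to\mathbb R$ of size $\exp(C\log^Cn)$ such that*

$$\Big\|\frac{e^{\mathsf N}}{\|e^{\mathsf N}\|}-\psi\Big\|\le\varepsilon .$$

*(ii) There is an initial configuration from which Algorithm 1, with $R=C\log^Cn$ and $Cn^3$ steps, samples $\mathcal P$ within total variation distance $\varepsilon$.*

The proof is in Appendix B.6.

The network evaluates the local policy to recover $\log\psi$ as a sum of local terms. This sum is accurate only on typical configurations, and it could put most of its weight elsewhere. The network therefore also runs one fixed rollout and rejects its input if the rollout meets an abnormal local energy.

**Corollary 4.3 (Classical simulation of annealing).** *Suppose that $H_\lambda=\lambda\sum_kV_k-\sum_k\Gamma_kX_k$ is gapped and locally stable, uniformly for $\lambda\in[0,1]$. Given the terms of $H_1$, a classical randomized algorithm samples its Born distribution within total variation distance $\varepsilon$ in time $\exp(C\log^Cn)$.*

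The proof is in Appendix B.7. In contrast, sampling general constant-depth two-dimensional circuits is believed to be hard (Bermejo-Vega et al., 2018).

## 5 Related Work

**Locality of Born distributions.** Kirkwood and Thomas (1983) expand $\log\psi$ in local terms at weak coupling. Hastings (2016) gives a coherent Gibbs form for nonnegative one-dimensional states with zero correlation length, and conjectures one in higher dimensions. The closest nonperturbative result is by Aizenman and Warzel (2024). They prove conditional decoupling for the subcritical ferromagnetic quantum Ising model in every dimension. Their conclusion is stronger for that model, but it uses ferromagnetism. Theorem 4.1 allows arbitrary interactions.

**Expressivity of NQS.** Yang et al. (2024) obtain quasi-polynomial networks assuming decay of conditional mutual information, which they test numerically on gapped spin systems. Gao and Duan (2017) represent ground states by deep Boltzmann machines. As with the tensor networks of OpenAI (2026), an amplitude is then a sum over hidden variables with no known efficient evaluation. Osborne (2007) computes local observables along gapped paths. We use that method in Corollary 4.3, which samples the joint distribution of all spins.

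**Techniques.** The spectral filter comes from quasi-adiabatic continuation (Hastings and Wen, 2005; Bachmann et al., 2012). Lemma B.4 adapts the construction of almost-stationary states (Teufel, 2020) to weighted Hamiltonians. The low cost of slow deformations in two dimensions is the mechanism of Mermin and Wagner (1966). Our rejection rollout is modeled on the random-walk verifier of Bravyi and Terhal (2009).

## 6 Conclusion

In a stable gapped phase of a two-dimensional transverse-field model, a policy only needs to read a polylogarithmic neighborhood, and a network of quasi-polynomial size captures the whole ground state. For this class, the question of scale raised by Duque et al. (2026) has a positive answer at the level of representation. Whether gradient-based training finds such a network remains open. Appendix C lists the other limitations.

# Appendix

## A Standard Tools

"Large" always means larger than a constant. We use two known consequences of the gap.

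**Clustering** (Hastings and Koma, 2006). For $O,O'$ supported in $S,S'$,

$$|\langle OO'\rangle-\langle O\rangle\langle O'\rangle|\le C|S||S'|\,\|O\|\|O'\|\,e^{-c\operatorname{dist}(S,S')}.\tag{1}$$

**The spectral filter** (Bachmann et al., 2012). There is a real, odd, integrable function $F$ with $\int F(t)e^{i\omega t}dt=1/(i\omega)$ for $|\omega|\ge\Delta$ and $\int_{|t|>T}|F|\le Ce^{-T^{2/3}}$. Put

$$\mathcal IO=\int F(t)\,e^{iHt}Oe^{-iHt}\,dt .$$

Taking matrix elements in the energy basis gives

$$(O-i[H,\mathcal IO])\psi=\langle O\rangle\psi,\qquad\|(\mathcal IO)\psi\|\le C\|(O-\langle O\rangle)\psi\|.\tag{2}$$

For $O$ with a specified support $S$, define $\mathcal I_\ell O$ by keeping only the terms of $H$ supported within distance $\ell$ of $S$. Both maps preserve Hermiticity and have norm at most $C$. The Lieb–Robinson bound gives

$$\|\mathcal IO-\mathcal I_\ell O\|\le C|S|\|O\|e^{-\sqrt\ell},\qquad\|[H,\mathcal IO-\mathcal I_\ell O]\|\le C|S|^2\|O\|e^{-\sqrt\ell/2}.\tag{3}$$

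The second estimate follows from the first by telescoping in $\ell$.

**Weighted Hamiltonians.** Sums over pairs $(j,k)$ are restricted to $|j-k|\le2r_0$. Define the real symmetric operators

$$O_{jk}=\tfrac12\mathcal I(i[h_j,h_k]),\qquad O^\ell_{jk}=\tfrac12\mathcal I_\ell(i[h_j,h_k]).$$

The second is supported in $B(k,\ell+3r_0)$. Since $i[H,H_w]=\frac12\sum_{j,k}(w_k-w_j)\,i[h_j,h_k]$, equation (2) shows that

$$\psi\ \text{ is an eigenvector of }\ H_w-\sum_{j,k}(w_k-w_j)O_{jk}.\tag{4}$$

In Appendices B.1–B.5 the weights have a center $o\in\Lambda$, a large radius $R$ and a height $p\ge1$:

$$\log w_k=p\,\min\{1,\max\{0,\,2-|k-o|/R\}\},\qquad\mu=p/R .$$

## B Mathematical Statements

### B.1 Forgetting Distant Spins

**Lemma B.1.** *There is a constant $M$ such that $r_j,r_j^R\in[1/M,M]$. The same bound holds for the ratios of $\sqrt{\mathcal P_A}$, for every $A$.*

*Proof.* Let $s$ maximize $r_j$. For $k\ne j$ we have $r_k(s^j)=r_k(s)\,r_j(s^k)/r_j(s)\le r_k(s)$. Subtract the eigenvalue equations $\sum_k(V_k-\Gamma_kr_k)=E$ at $s$ and at $s^j$. This gives

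$$\Gamma_j\big(r_j(s)-1/r_j(s)\big)\le\sum_k\big(V_k(s)-V_k(s^j)\big)\le C .$$

Hence $r_j\le M$, and $r_j(s^j)=1/r_j(s)$ gives the lower bound. Summing $\mathcal P(s^j)\le M^2\mathcal P(s)$ over the spins outside $A$ handles marginals. ∎

For a unit vector $v$ and a region $A$, write $v=\sum_x|x\rangle\otimes v_x$ with $x\in\{\pm1\}^A$, and set $\varphi(x)=\|v_x\|$. For $j\in A$ define

$$d_j(v,A)=\sum_x\big(\varphi(x)\varphi(x^j)-\operatorname{Re}\langle v_x|v_{x^j}\rangle\big)=\langle\varphi|X_j|\varphi\rangle-\langle v|X_j|v\rangle\ge0 .$$

By Cauchy–Schwarz, $d_j(\psi,A)$ does not increase as $A$ grows. We abbreviate $d_j(R)=d_j(\psi,B(j,R))$.

**Lemma B.2 (Forgetting inequality).** *Let $A=B(o,3R)$ and $G=H_w+W$, with $W$ Hermitian and supported in $A$. For every unit vector $v$,*

$$\gamma\sum_{j\in A}w_jd_j(v,A)\le\big(\langle v|G|v\rangle-\min\operatorname{spec}G\big)+\big(\langle\varphi|W|\varphi\rangle-\langle v|W|v\rangle\big)+CR .$$

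*The second bracket vanishes if $W$ is diagonal.*

*Proof.* Compare $v$ with the trial state $|\varphi\rangle\langle\varphi|\otimes\operatorname{tr}_A|v\rangle\langle v|$. Diagonal terms inside $A$ and all terms outside $A$ keep their expectations. The field at $j\in A$ lowers the energy by $w_j\Gamma_jd_j(v,A)$. At most $CR$ terms cross the boundary, and they have weight one. The trial energy is at least $\min\operatorname{spec}G$. ∎

**Lemma B.3 (Small blocks).** *Take $v=\psi$. Let $O$ be real symmetric and supported in $S\subset A$, with $\|O\|\le C$. The diagonal operator $U=(O\varphi)/\varphi$ on $A$ satisfies $\|U\|\le C^{|S|}$ and*

$$|\langle\varphi|O|\varphi\rangle-\langle O\rangle|+\|(O-U)\psi\|^2\le C^{|S|}\sum_{j\in S}d_j(\psi,A).$$

*Proof.* Put $\chi_x=\psi_x/\varphi(x)$. Then

$$d_j(\psi,A)=\tfrac12\sum_x\varphi(x)\varphi(x^j)\|\chi_x-\chi_{x^j}\|^2,$$

$$\langle\varphi|O|\varphi\rangle-\langle O\rangle=\tfrac12\sum_{x,y}O_{xy}\varphi(x)\varphi(y)\|\chi_x-\chi_y\|^2,$$

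$$((O-U)\psi)_x=\sum_yO_{xy}\varphi(y)(\chi_y-\chi_x).$$

Only pairs $x,y$ that agree outside $S$ contribute. Join each pair by at most $|S|$ single flips and apply Cauchy–Schwarz along the path. By Lemma B.1, $\varphi$ varies by at most a factor $M^{|S|}$ along it. Each flip occurs in at most $4^{|S|}$ paths. The same ratio bound controls $\|U\|$. ∎

Taking $O=X_j$ gives $\mathbb E[(r_j-r_j^R)^2]\le Cd_j(R)$. It therefore suffices to bound $d_j(R)$.

### B.2 Ground States of Discounted Hamiltonians

A *local sum* is a finite formal sum of operators. Each term has a specified support and an *anchor*, which is a site in that support. The norm $\|Y\|_*$ is the maximum over $k$ of the total norm of the terms anchored at $k$. We write $Y^w$ for the operator obtained by multiplying each term by the weight of its anchor. The map $\mathcal I_\rho$ acts term by term. Put

$$J=-\sum_{j,k}(1-w_j/w_k)\,O^\rho_{jk},$$

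with anchors $k$, so that $\|J\|_*\le C\mu$. Fix $\alpha=4q+200$.

**Lemma B.4 (Dressing).** *Let $\rho$ be a large integer, $p\le\rho^{1/q}$ and $R\le\exp(\rho^{1/q})$. Let $Y$ be a local sum of Hermitian terms of diameter at most $3\rho$, anchored in $B(o,3R)$. Assume $\|Y\|_*\le b$ and $b+\mu\le\rho^{-\alpha}$, and put $G=H_w+(J+Y)^w$.*

*Then there is a local sum $K=\mathcal I_\rho Y+K'$ of Hermitian terms of diameter at most $\rho^4$, anchored in $B(o,3R)$, with $\|K'\|_*\le\rho^{28}b(b+\mu)$, such that $v=e^{-iK}\psi$ satisfies*

$$G\ge\langle v|G|v\rangle-2,\qquad|\langle v|G|v\rangle-\langle G\rangle|\le\rho^{28}b(b+\mu)R^2e^p+1 .$$

*Moreover, $K$ is a polynomial in the terms of $Y$ and the ratios $w_j/w_k$, and it vanishes when $Y=0$. Its norm and support bounds remain valid if $Y$ is not Hermitian and the ratios are replaced by $(w_j/w_k)^z$ with $|z|\le2$.*

*Proof.* **Expansion.** Write $\operatorname{ad}=i[K,\cdot\,]$. When $\operatorname{ad}$ acts on a local sum, each resulting term keeps the anchor from that sum. In $i[K,H]$ we keep the anchors of $K$. Let $\mathcal MK$ be obtained by replacing each term $O$ of $K$, anchored at $k$, with $\sum_j(w_j/w_k-1)\,i[O,h_j]$. Then $\operatorname{ad}H_w=(i[K,H]+\mathcal MK)^w$, and so

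$$\sum_{l=0}^{\rho+1}\frac{\operatorname{ad}^lG}{l!}=H_w+\big(J+Y+i[K,H]+\mathcal N\big)^w,$$

where

$$\mathcal N=\mathcal MK+\sum_{l=1}^{\rho+1}\frac{\operatorname{ad}^l(J+Y)}{l!}+\sum_{l=1}^{\rho}\frac{\operatorname{ad}^l(i[K,H]+\mathcal MK)}{(l+1)!}.$$

Give $J$, $Y$ and $\mathcal M$ degree one. Let $K=\sum_{m=1}^\rho K_m$, with $K_m$ of degree $m$, be defined recursively as follows. Put $Y_1=Y$. For $m\ge2$, let $Y_m$ be the degree-$m$ part of $\mathcal N$, which involves only $K_1,\dots,K_{m-1}$. Put $K_m=\mathcal I_\rho Y_m$. Up to degree $\rho$, the expansion equals

$$G'=H_w+J^w+\sum_{m=1}^{\rho}\big(Y_m-i[H,\mathcal I_\rho Y_m]\big)^w .$$

**Bounds.** Diameters at most add under commutators, and $\mathcal I_\rho$ adds $2\rho$. By induction, the terms of $Y_m$ have diameter at most $(8m-5)\rho$. Every term above therefore has diameter at most $\rho^4$. Counting overlapping supports gives, for such local sums $Z$,

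$$\|\operatorname{ad}Z\|_*\le\rho^{13}\|K\|_*\|Z\|_*,\qquad\|[K,H]\|_*\le\rho^{13}\|K\|_*,\qquad\|\mathcal MK\|_*\le\rho^{13}\mu\|K\|_* .$$

Put $t=\rho^{-27}/(b+\mu)\ge3$, and weight the norm in degree $m$ by $t^m$. We claim that

$$\sum_{m=1}^{\rho}t^m\|Y_m\|_*\le2bt.\tag{5}$$

Suppose this holds for the sum up to some degree. The corresponding part of $K$ has weighted norm $\eta\le Cbt$. The part of $\mathcal N$ built from it has weighted norm at most

$$\rho^{13}\mu t\eta+\sum_{l\ge1}(\rho^{13}\eta)^l\,\big(C\mu t+bt+2\rho^{13}\eta\big)\le C\rho^{26}(b+\mu)t\cdot bt\le bt .$$

Adding $t\|Y_1\|_*\le bt$ proves the bound up to the next degree, and (5) follows.

The same estimate shows that the part of $\mathcal N$ of degree above $\rho$ has norm at most $3^{-\rho}$. By (5), $\sum_{m\ge2}\|Y_m\|_*\le2b/t$, which gives the bound on $K'$. So far we have used only norms and supports, so the last assertion of the lemma holds.

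**Stability.** Now $K$ is Hermitian, so the Taylor remainder of $e^{iK}Ge^{-iK}$ after order $\rho$ is at most $\|\operatorname{ad}^{\rho+1}G\|/(\rho+1)!$. All terms in this commutator have degree above $\rho$. Hence

$$\|e^{iK}Ge^{-iK}-G'\|\le CR^2e^p\,3^{-\rho}\le\tfrac12 .$$

The local sum added to $H_w$ in $G'$ has norm at most $\rho^{14}(b+\mu)\le\rho^{-4q}$. Thus $G'$ is a $\rho^4$-deformation. By (2), (3) and (4),

$$\|(G'-\langle G'\rangle)\psi\|\le R^2e^p\rho^Ce^{-\sqrt\rho/2}\le\rho^{-4}.$$

Local stability gives $G'\ge\langle G'\rangle-1$, and hence the first inequality of the lemma. Commutators with $H$ have zero mean, so $\langle G'\rangle-\langle G\rangle=\sum_{m\ge2}\langle Y_m^w\rangle$. This gives the second. ∎

### B.3 A First Locality Estimate

**Proposition B.5.** *For large $R$ and every $o$,*

$$\sum_{j\in B(o,R)}d_j(4R)\le\exp\big(-(\log R)^{1/7}\big).$$

*Proof.* Take $p=2\log R$, $\rho=\lceil(\log R)^{2q}\rceil$ and $m=\lfloor(\log R)^{1/3}\rfloor$. Apply Lemma B.4 with

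$$Y=\sum_{j,k}(1-w_j/w_k)(O^\rho_{jk}-O^m_{jk}),\qquad b=C\mu e^{-\sqrt m}.$$

Then $G=H_w+W$, where $W=-\sum_{j,k}(w_k-w_j)O^m_{jk}$. Since $\mu^2R^2=p^2$ and $e^p=R^2$, we obtain

$$\langle G\rangle-\min\operatorname{spec}G\le3+R^2(\log R)^Ce^{-\sqrt m}.$$

Use Lemma B.2 with $v=\psi$ and $A=B(o,3R)$. The weights vary by at most a factor of two over the support of each $O^m_{jk}$. Lemma B.3 therefore gives

$$|\langle\varphi|W|\varphi\rangle-\langle W\rangle|\le\mu\,C^{m^2}\sum_{j\in A}w_jd_j(\psi,A)\le\frac\gamma2\sum_{j\in A}w_jd_j(\psi,A).$$

Absorb this term into the left side of Lemma B.2. For $j\in B(o,R)$ we have $w_j=R^2$ and $A\subset B(j,4R)$. The sum in the proposition is thus at most $C/R+(\log R)^Ce^{-\sqrt m}$. Since $\sqrt m\sim(\log R)^{1/6}$, the claim follows. ∎

### B.4 Removing the Discount

Consider real diagonal operators $U_{jk}$ supported in $B(k,\rho)$, with $\|U_{jk}\|\le\rho$. We say that they have *accuracy $\sigma$ at scale $\rho$* if, for every square $Q$ of side $\rho$ and all complex coefficients with $|c_{jk}|\le1$,

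$$\Big\|\sum_{k\in Q}\sum_jc_{jk}\big(O_{jk}-U_{jk}-\langle O_{jk}-U_{jk}\rangle\big)\psi\Big\|\le\sigma\rho.\tag{6}$$

**Proposition B.6 (Amplification).** *Let $\rho$ be a large integer and $R=\rho^{\alpha+3}$. If accuracy $\sigma\in[1/\rho,1]$ is attainable at scale $\rho$, then for every $o$,*

$$d_o(3R)\le CR\exp(-c\,\sigma^{-1/q}).$$

*Proof.* We may assume that $\sigma$ is below a small constant, since otherwise the bound is trivial. Take $p=\lfloor\sigma^{-1/q}\rfloor$ and $A=B(o,3R)$. For $|z|\le2$, put

$$Y(z)=\sum_{j,k}\big(1-(w_j/w_k)^z\big)(O^\rho_{jk}-U_{jk}).$$

Lemma B.4 applies with $b=C\mu\rho$. It yields an analytic family $K(z)$ with $K(0)=0$. Subtract from each term of $K(z)$ its expectation in $\psi$. This preserves analyticity, and for real $z$ it changes $v(z)=e^{-iK(z)}\psi$ only by a phase.

**Step 1: the discounted states are local.** For $z\in[1/2,1]$, the Hamiltonian in Lemma B.4 with weights $w^z$ is

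$$H_{w^z}-\sum_{j,k}(w_k^z-w_j^z)\,U_{jk}.$$

The added term is diagonal. Since $w_o^z\ge e^{p/2}$, Lemma B.2 gives

$$d_o(v(z),A)\le CRe^{-p/2}.\tag{7}$$

**Step 2: a moment bound.** We claim that

$$\|K(z)^m\psi\|\le3^{-m}\qquad(1\le m\le p,\ |z|\le2).\tag{8}$$

Tile the plane by squares $Q$ of side $\rho$. Merge the centered terms of $\mathcal I_\rho Y(z)$ anchored in $Q$ into a single term $K_Q$. There are at most $CR^2/\rho^2$ nonzero terms $K_Q$. By (2), (3) and (6),

$$\|K_Q\psi\|+\|K_Q^\dagger\psi\|\le C\mu\sigma\rho .$$

The remaining part satisfies $\|K'\|_*\le\rho^{33}/R^2$. The terms anchored within distance $3\rho^4$ of any given site have total norm at most $\tau=\rho^{13}/R$.

Expand $\langle(K^\dagger)^mK^m\rangle$ into products of $2m$ terms. In each product, link two factors if their supports are within distance $\rho^4$. Factors in different connected components commute. By (1), the expectation factorizes over components, with a total error over all products of at most

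$$\rho^Ce^{-c\rho^4}(CR^2\tau)^{2m}\le e^{-\rho^3}.$$

Fix a partition of the $2m$ positions into components. We sum the absolute contribution of each component separately.

- A singleton contributes zero, because the terms are centered.
- A pair contributes at most $Cp^2\sigma^2$. Indeed, pairs of squares within distance $10\rho$ contribute at most $C(R^2/\rho^2)(\mu\sigma\rho)^2=Cp^2\sigma^2$. More distant squares contribute at most $\rho^Ce^{-c\rho}$, by (1). Linked pairs containing a term of $K'$ contribute at most $C\rho^{33}\tau\le\sigma^2$.
- A component of size $l\ge3$ contains one of $l^{l-2}$ spanning trees. Summing along the tree gives at most $l^{l-2}CR^2\tau^l\le(ClR^{2/3}\tau)^l\le(l\sigma)^l$.

There are at most $(2m)^{2m}$ partitions, and $m\le p$. Hence

$$\|K^m\psi\|^2\le(Cp^3\sigma)^{2m}+e^{-\rho^3}.$$

Since $p^3\sigma\le\sigma^{7/10}$ is small, (8) follows.

**Step 3: analytic continuation.** Put

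$$\tilde v(z)=\sum_{m<p}\frac{(-iK(z))^m\psi}{m!}.$$

This function is analytic and $\tilde v(0)=\psi$. By (8), $\|\tilde v(z)\|\le2$ on the disk. For real $z$, Taylor's theorem gives $\|\tilde v(z)-v(z)\|\le3^{-p}$.

For any vector $v$, consider the family of determinants

$$\Omega(v)=\Big(\tfrac1{\sqrt2}\,(v_x\otimes v_{x^o}-v_{x^o}\otimes v_x)\Big)_{x\in\{\pm1\}^A}.$$

We measure it by the sum of the norms of its entries:

$$\|\Omega(v)\|_1=\sum_x\sqrt{\|v_x\|^2\|v_{x^o}\|^2-|\langle v_x|v_{x^o}\rangle|^2}.$$

The map $\Omega$ is a quadratic polynomial in $v$, with no complex conjugation. Cauchy–Schwarz gives

$$\|\Omega(v)\|_1\le\|v\|^2,\qquad\|\Omega(v)-\Omega(v')\|_1\le2\|v-v'\|\,(\|v\|+\|v'\|).$$

For $0\le y\le y'$ we have $y'-y\le\sqrt{y'^2-y^2}\le\sqrt{2y'(y'-y)}$. Consequently, for unit vectors $v$,

$$\|\Omega(v)\|_1\le\sqrt{2d_o(v,A)},\qquad d_o(\psi,A)\le\|\Omega(\psi)\|_1 .$$

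The second inequality uses the positivity of $\psi$.

The function $\log\|\Omega(\tilde v(z))\|_1$ is subharmonic on $|z|<2$ and is at most $\log4$ there. By (7), it is at most $\log(C\sqrt R\,e^{-p/4})$ on $[1/2,1]$. Let $\omega>0$ be the harmonic measure of this segment in the slit disk, seen from $0$. It is an absolute constant. The maximum principle gives

$$d_o(3R)\le\|\Omega(\psi)\|_1\le4^{1-\omega}\big(C\sqrt R\,e^{-p/4}\big)^{\omega}.\qquad∎$$

### B.5 Proof of Theorem 4.1

For $m\ll\rho$, let $U^m_{jk}$ be the diagonal operator that Lemma B.3 associates with $O^m_{jk}$ and $A=B(k,\rho)$. Then $\|U^m_{jk}\|\le C^{m^2}$ and

$$\|(O^m_{jk}-U^m_{jk})\psi\|^2\le C^{m^2}\sum_{l\in B(k,m+3r_0)}d_l(\rho/2).\tag{9}$$

**First pass.** Take $m=\lfloor(\log\rho)^{1/20}\rfloor$, so that $\|U^m_{jk}\|\le\rho$. In (6), split

$$O_{jk}-U^m_{jk}=(O_{jk}-O^m_{jk})+(O^m_{jk}-U^m_{jk}).$$

By (1) and (3), two terms of the first kind at distance $x$ have covariance at most

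$$C\min\{e^{-2\sqrt m},e^{-c\sqrt x}\}\le Ce^{-\sqrt m}e^{-c\sqrt x/2}.$$

These terms therefore contribute at most $C\rho e^{-\sqrt m/2}$ to (6).

For the second kind, cover a neighborhood of $Q$ by a bounded number of balls of radius $\rho/8$. Proposition B.5 and (9) give

$$\sum_{k\in Q}\sum_j\|(O^m_{jk}-U^m_{jk})\psi\|^2\le C^{m^2}\exp\big(-(\log(\rho/8))^{1/7}\big)\le e^{-\sqrt m}.$$

By Cauchy–Schwarz, these terms also contribute at most $C\rho e^{-\sqrt m/2}$.

Thus $\sigma=Ce^{-\sqrt m/2}$ is attainable, and $\sigma^{-1/q}$ grows faster than every power of $\log\rho$. Proposition B.6 and monotonicity in the radius give

$$d_j(R)\le\exp\big(-(\log R)^7\big)\qquad\text{for all large }R.\tag{10}$$

**Second pass.** Now take $m=\lceil(\log\rho)^3\rceil$. Equations (3), (9) and (10) give $\|(O_{jk}-U^m_{jk})\psi\|\le\rho^{-3}$. It remains to bound the potential, so let $U_{jk}$ be $U^m_{jk}$ clipped to $[-\rho,\rho]$.

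The function $f=\frac12([h_j,h_k]\psi)/\psi$ is bounded, by Lemma B.1. It has mean zero because the commutator is real and antisymmetric. By the definition of $\mathcal I$,

$$\frac{O_{jk}\psi}{\psi}=\int_0^\infty e^{t\mathcal L}f\,dt .$$

Stop the integral at time $c\rho$. The result is bounded by $\rho$, and by the gap it differs from the full integral by at most $Ce^{-c\Delta\rho}$ in $L^2(\mathcal P)$. Clipping is a contraction that fixes this bounded function. Hence $\|(O_{jk}-U_{jk})\psi\|\le2\rho^{-3}$.

By the triangle inequality, $\sigma=1/\rho$ is attainable. Proposition B.6 now gives

$$d_j(3\rho^{\alpha+3})\le C\rho^{\alpha+3}\exp(-c\rho^{1/q}).$$

Monotonicity in the radius and the remark after Lemma B.3 complete the proof. ∎

### B.6 Proof of Theorem 4.2

After decreasing $\varepsilon$ by a constant factor, we may assume that $n$ is large. By Theorem 4.1, we can choose $R=C\log^Cn$ so that $\mathbb E|r_j-r_j^R|\le n^{-50}$ for all $j$.

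**Sampling.** Call Algorithm 1 with the ratios $r_j$ the *exact chain*. It is lazy and reversible for $\mathcal P$, with gap at least $\Delta/(4MN)$. Also $\min\mathcal P\ge(2M^2)^{-N}$. After $n^3$ steps it is therefore within $e^{-n}$ of $\mathcal P$, from any start.

Couple the exact and local chains from a common start drawn from $\mathcal P$. The exact chain is stationary, so the two separate with probability at most $n^3\cdot n^{-50}$. Some fixed start does at least as well. This proves (ii).

**Policy evaluation.** Put $g_j=\Gamma_jr_j\log r_j$. Then $\mathcal L\log\psi=\sum_jg_j$, and $\mathbb Eg_j=0$ by antisymmetry under $s\leftrightarrow s^j$. Hence

$$\log\psi=\mathbb E\log\psi-\sum_j\int_0^\infty e^{t\mathcal L}g_j\,dt .$$

We make three approximations, measuring errors in $L^1(\mathcal P)$.

1. Stop the integral at $T=C\log n$. The error is at most $CNe^{-\Delta T}$.
2. Replace $r$ by $r^R$ in both $g_j$ and $\mathcal L$. Coupling from a stationary start bounds the error by $CN^2T^2n^{-50}$.
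3. In the $j$-th summand, set all initial spins outside $B(j,(l+1)R)$ to $+1$. Drive the dynamics by Poisson clocks of rate $M$. The change matters only if there is a time-ordered chain of $l$ rings leading to $j$, with steps of length at most $R$. This has probability at most $(9MR^2T)^l/l!\le e^{-l}$ for $l=\lceil CR^2T\rceil$. The error is at most $CNTe^{-l}$.

We obtain a sum $u$ of $N$ functions, each depending on a ball of radius $C\log^Cn$, such that

$$\mathbb E|u-\log\psi|\le n^{-40},\qquad|u|\le CN\log n .$$

**The rollout.** Let $f=e^u$, with local energy $E_f=(Hf)/f$. Define

$$\mathcal T=\big\{s:\ |E_f(s)-E|\le n^{-18}\ \text{ and }\ f(s^j)\le2Mf(s)\text{ for all }j\big\}.$$

Let $\mathcal S$ be the set of $s$ such that $|u-\log\psi|\le n^{-20}$ at $s$ and at all its neighbors $s^j$. Markov's inequality and Lemma B.1 give $\mathcal P(\mathcal S^c)\le Cn^{-19}$. On $\mathcal S$, the ratios of $f$ and $\psi$ differ by at most $Cn^{-20}$, so $\mathcal S\subset\mathcal T$.

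Run Algorithm 1 with the ratios $f(s^j)/f(s)$, and kill the chain whenever it is outside $\mathcal T$. Let $a_t(s)$ be its probability of surviving $t$ steps from $s$, and take $t=n^3$. Coupling with the stationary exact chain gives $\mathbb E[1-a_{2t}]\le Cn^{-16}$. Therefore

$$\sum_s\psi(s)f(s)a_{2t}(s)\ge1-Cn^{-16}.\tag{11}$$

Next we bound the total surviving weight. Conjugating the killed transition matrix by $f$ gives the symmetric matrix

$$\mathcal K=1-\frac{H_{\mathcal T}}{4MN},$$

where $H_{\mathcal T}$ is the restriction of $H-E_f$ to $\mathcal T$. The chain is lazy, so the spectrum of $\mathcal K$ lies in $[0,1]$.

By interlacing, the second eigenvalue of $H_{\mathcal T}$ is at least $\Delta/2$. Its lowest eigenvalue is at most $Cn^{-18}$, because

$$\langle\psi1_{\mathcal T}|H-E|\psi1_{\mathcal T}\rangle=\langle\psi1_{\mathcal T^c}|H-E|\psi1_{\mathcal T^c}\rangle\le4N\,\mathcal P(\mathcal T^c).$$

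By the gap of $H$, its lowest unit eigenvector $\xi$ satisfies $\|\xi-\psi\|\le Cn^{-9}$, for a suitable choice of sign.

We have $\|f\|\le e^{CN\log n}$, while $\mathcal K^t$ contracts the complement of $\xi$ by a factor $e^{-cn^2}$. Hence $fa_t=\mathcal K^t(f1_{\mathcal T})$ is within $n^{-9}$ of a multiple $\zeta\xi$. On $\mathcal S$ we have $0\le fa_t\le(1+Cn^{-20})\psi$, which forces $|\zeta|\le1+Cn^{-9}$. By the symmetry of $\mathcal K$,

$$\sum_sf(s)^2a_{2t}(s)=\|fa_t\|^2\le1+Cn^{-9}.\tag{12}$$

Use the same random seed for all starting configurations. Let $\hat f(s)=f(s)$ if the rollout from $s$ survives $2t$ steps, and let $\hat f(s)=0$ otherwise. By (11) and (12), the average of $\|\hat f-\psi\|^2$ over seeds is at most $Cn^{-9}$. Fix a seed that achieves this bound.

**The network.** Each rollout step is now a table lookup on $C\log^Cn$ spins. Both $u$ and $E_f$ are sums of $O(N)$ such tables, and membership in $\mathcal T$ is decided by threshold tests. On a finite set of inputs, ReLU networks implement tables and thresholds exactly. Let $\mathsf N$ output $u(s)$, minus a large constant if the rollout is killed. Its size is $\exp(C\log^Cn)$, and $e^{\mathsf N}$ is as close to $\hat f$ as we wish. Normalizing proves (i). ∎

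### B.7 Proof of Corollary 4.3

Let $\psi_l$ and $\mathcal P_l$ be the ground state and Born distribution at $\lambda=l/n^4$. The distribution $\mathcal P_0$ is uniform.

We first compute the local policies, following Osborne (2007). Along a gapped path, the marginal on a ball $B$ is obtained within error $C|B|e^{-\ell^c}$ by applying to $|+\rangle^{\otimes N}$ the spectral flow restricted to the $\ell$-neighborhood of $B$ (Bachmann et al., 2012). Every marginal probability is at least $(2M^2)^{-|B|}$. Taking $\ell=C\log^Cn$, we can therefore compute every $r_j^R$ within $n^{-50}$ in time $\exp(C\log^Cn)$.

Start from a uniform configuration. For $l=1,\dots,n^4$, run $n^3$ steps of Algorithm 1 with the policy of $\psi_l$.

The gap gives $\|\psi_l-\psi_{l-1}\|\le Cn^{-3}$. Thus $\mathcal P_{l-1}\le4\mathcal P_l$ outside a set of $\mathcal P_{l-1}$-measure at most $4\|\psi_l-\psi_{l-1}\|^2\le Cn^{-6}$. By the coupling in Appendix B.6, stage $l$ takes $\mathcal P_{l-1}$ to within $Cn^{-6}$ of $\mathcal P_l$. These errors sum to $Cn^{-2}\le\varepsilon$. ∎

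### B.8 Proof of Proposition 2.2

Let $G$ be a $\rho$-deformation with $\|(G-\langle G\rangle)\psi\|\le1/\rho$.

**(a)** Each $G_t=(1-t)H+tG$ with $t\in[0,1]$ is a $\rho$-deformation, and it has an eigenvalue within $1/\rho$ of $\langle G_t\rangle$. Let $\Delta'$ be the lower bound on the gaps. The continuous function $\langle G_t\rangle-\min\operatorname{spec}G_t$ then takes values in $[0,1/\rho]\cup[\Delta'-1/\rho,\infty)$. It vanishes at $t=0$, so for large $\rho$ it stays in the first interval.

**(b)** Choose $q>\max\{10,1/\beta\}$. Conjugate all operators by $\mathcal U$, so that $\psi$ becomes the product state $|+\rangle$. Constants may now depend on those in (b), and $o(1)$ refers to $\rho\to\infty$, uniformly in $\Lambda$.

Let $\mathcal R_t$ take the partial expectation in $|+\rangle$ on the sites with $w_k\le t$. This map preserves operator inequalities, so

$$\Phi:=\int_0^{\max w}\mathcal R_t(H-E)\,dt\ \ge\ \kappa\sum_kw_k\nu_k,\qquad\Phi|+\rangle=0 .$$

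Suppose $O$ has mean zero and is supported in a ball $B$ around $k$. Then $\mathcal R_tO=O$ for $t<\min_Bw$, and $\mathcal R_tO=0$ for $t\ge\max_Bw$. Hence

$$\Big\|\int_0^{\max w}\mathcal R_tO\,dt-w_kO\Big\|\le2\|O\|\,(\max_Bw-\min_Bw).$$

Apply this to mean-zero local approximations of the conjugated terms $h_k-\langle h_k\rangle$. Use radius $\rho$ if $k$ is within $2\rho$ of a deformed site. Otherwise use half the distance to the deformed sites, so that the right side vanishes. Also approximate each conjugated $W_k$ on $B(k,2\rho)$. Since $1/q<\beta$, the weighted approximation errors sum to $o(1)$. We obtain

$$G-\langle G\rangle=\Phi+\sum_kw_kZ_k+o(1),$$

where $Z_k$ is Hermitian, has mean zero, is supported in $B(k,2\rho)$, and has norm at most $C\rho^{1-q}$. By the assumption on $G$, the vector $y=\sum_kw_kZ_k|+\rangle$ has norm $o(1)$.

Order the sites, and let $\Pi_j$ project onto the states whose first site with $\nu=1$ is $j$. The vector $\Pi_jZ_k|+\rangle$ vanishes unless $j\in B(k,2\rho)$. It has the form $y_{kj}\otimes|+\rangle$, with $y_{kj}$ a vector on $B(j,4\rho)$. Put $D_{kj}=|y_{kj}\rangle\langle+|$ on that ball, and set

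$$Z_k'=Z_k-\sum_j(D_{kj}+D_{kj}^\dagger).$$

This Hermitian operator is supported in $B(k,6\rho)$ and annihilates $|+\rangle$. Therefore $Z'_k\ge-C\rho^{3-q}\sum_{j\in B(k,6\rho)}\nu_j$, and

$$\sum_kw_kZ_k'\ge-C\rho^{5-q}\sum_jw_j\nu_j .$$

Finally, $D_j=\sum_kw_kD_{kj}$ satisfies $\nu_jD_j=D_j$ and $\|D_j\|=\|\Pi_jy\|$. It follows that

$$D_j+D_j^\dagger\ge-\frac\kappa2\,\nu_j-\frac2\kappa\,\|\Pi_jy\|^2 .$$

For large $\rho$, the operator $\Phi$ absorbs all the terms containing $\nu_j$. Thus $G-\langle G\rangle\ge-2\|y\|^2/\kappa-o(1)\ge-1$. ∎

## C Limitations

Local stability is an assumption in addition to the gap, and it can fail at a first-order transition. We do not know whether the gap alone suffices. The proof uses a transverse field at every site and does not extend to three dimensions. The exponents are far from optimal, and polynomial network size remains open. The network is not a single-pass autoregressive factorization over spins, so independent samples come from separate runs of Algorithm 1. Finally, its rejection step is nonlocal, so Theorem 4.2 does not give the coherent Gibbs form conjectured by Hastings (2016).
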